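# Two-Timescale Edge Resource Provisioning: Capacity-Free Competitive Ratios, Tight on Metric Networks with Comparable VM Sizes

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the online model of You et al., in which virtual machines (VMs) are placed on $n$ cloudlets before a frame's prices and workload are known, and workload is routed slot by slot. Their competitive ratio is a product $r_1r_2r_3$, in which $r_2$ and $r_3$ each grow linearly with $n$ and with the capacities. We give a randomized polynomial-time algorithm with ratio $O(r_1\log n\,\log(2+r_3))$ on every instance. Its ratio also has a bound that involves neither capacities nor workloads. When routing costs are time-varying multiples of a known metric, a second algorithm has ratio $O((1+\beta)\log^2 n+\rho\log n)$ for every horizon. Here $\beta$ and $\rho$ bound a VM's rent and overload penalty per frame, relative to its switching cost. If, in addition, VM sizes differ by a constant factor and $\beta$ is known, we show that the optimal randomized ratio is $\Theta\big(\rho+\rho\log n/\log(1+\frac{\rho}{1+\beta})\big)$. All randomized bounds are against an oblivious adversary.**

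## I. Introduction

An edge operator acts at two speeds. Requests can be redirected among cloudlets at once, whereas VMs take time to start and must be ordered before the demand they serve is seen. You, Jiao, Bhattacharya and Zhang [1] modeled this task as an online mixed-integer program with routing, rent, switching and overload costs. Their main result is a polynomial-time algorithm with competitive ratio $r_1r_2r_3$. In the notation of Section II:

- The factor $r_1\ge 1+\beta+\rho$ pays for late information.
- The factor $r_2=1+\eta n\max_j e_jC_j$ pays for the fractional algorithm, where $\eta$ is a tuning parameter.
- The factor $r_3\ge \max d/\min a$ pays for rounding. It is again linear in $n$ and in the capacities, and it is infinite if local processing has no routing cost.

Three difficulties stand in the way of a better bound. First, the optimum may run any number of VMs, and the usual entropic analysis pays for that range. Second, the linear relaxation can serve a small workload with a sliver of a VM, so its value can be far below the integer optimum. Third, independent rounding occasionally leaves a region uncovered, and these failures accumulate over a long horizon.

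Existing techniques each address part of the problem. Integer right-sizing has a ratio linear in $n$ [2]. Logarithmic ratios are known for fractional covering [3], [4], and polylogarithmic ones for integer problems without capacities [5] or without shutdowns [6]. In all of these, the algorithm sees the demand before it acts.

We state our bounds through the function

$$\Gamma(\kappa)=\rho\Big(1+\frac{\ln n}{\ln(1+\rho/\kappa)}\Big),\qquad \kappa\ge1 .$$

It is increasing, and the concavity of the logarithm gives

$$\kappa\ln n\le\Gamma(\kappa)\le\rho+(\kappa+\rho)\ln n,\qquad \Gamma(s\kappa)\le s\,\Gamma(\kappa)\quad(s\ge1).\tag{1}$$

First, we treat arbitrary instances. Given $\beta$ and $L$, we obtain the ratio $O(\Gamma((1+\beta)L))$. The parameter $L$ is at most logarithmic in $(1+\rho)T$, where $T$ is the number of frames, and also at most logarithmic in $2+r_3$. With no advance knowledge, we obtain $O(((1+\beta)L+\rho)\log n)$, which is $O(r_1\log n\log(2+r_3))$. Thus $r_2$ is replaced by $\log n$, and $r_3$ by its logarithm.

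Next, we treat metric networks, which include the geographic routing costs evaluated in [1]. Here $L$ is replaced by $\log_2(1+\sigma)$, where $\sigma\le n$ is at most the number of VM size classes. The ratio no longer depends on the horizon. The main tool is a rounding scheme that leaves no well-supplied region uncovered, even when VMs have different costs and are shut down at arbitrary times.

Finally, we prove a lower bound of $\Omega(\Gamma(1+\beta))$ for metric networks with identical cloudlets. This determines the optimal ratio in all of $n$, $\beta$ and $\rho$ when $\sigma$ is bounded and $\beta$ is known. For general networks with $\beta=0$, $\rho=1$ and $\log^2T\le n\le 2^T$, a theorem of Levin [7] shows that our $O(\log n\log T)$ bound is optimal up to doubly logarithmic factors.

## II. Model Formulation

### A. Settings and Notations

**Cloudlets and Timescales.** There is a set $J$ of $n\ge2$ cloudlets. Time consists of frames $t=1,\dots,T$, and frame $t$ consists of slots $\tau\in S_t$. Table I lists the inputs. The static inputs are known from the start. The others are arbitrary and are revealed when their slot or frame begins.

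TABLE I: Inputs

| Symbol | Meaning |
|---|---|
| $\lambda_{it\tau}\ge0$ | Workload arriving at cloudlet $i$ |
| $a_{ijt\tau}\ge0$ | Unit cost of routing from $i$ to $j$ |
| $b_{jt}\ge0$ | Rent of one VM for frame $t$ |
| $c_j>0$ | Cost of starting one VM |
| $d_j>0$ | Unit penalty for overload |
| $e_j>0$ | Size of a VM (workload served per slot) |
| $C_j\in\{1,2,\dots\}$ | Maximum number of VMs |

**Parameters.** With $0/0=0$ and $x/0=\infty$ for $x>0$, put

$$\beta=\max_{j,t}\frac{b_{jt}}{c_j},\qquad \rho=\max_{j,t}\frac{|S_t|d_je_j}{c_j},$$

$$H=\min\Big\{(1+\rho)T,\ \frac{\max d}{\min a},\ \max_{j,t}\frac{|S_t|d_je_j}{b_{jt}}\Big\},\qquad L=\lceil\log_2(2+H)\rceil .$$

**Metric Networks.** A network is *metric* if $a_{ijt\tau}=a^0_{it\tau}+\alpha_{t\tau}\delta_{ij}$ for a fixed, known pseudometric $\delta$. The congestion factors $\alpha_{t\tau}>0$ and access charges $a^0_{it\tau}\ge0$ are arbitrary. Access charges add the same amount to every solution, so we drop them.

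Let $\sigma$ be the smaller of two numbers:

- the number of distinct values of $\lfloor\log_2e_j\rfloor$;
- $3+\log_2\Delta$, where $\Delta$ is the ratio of the largest to the smallest nonzero distance ($\Delta=1$ if there is none).

Put $L_\sigma=\log_2(1+\sigma)$.

### B. Problem Formulation

Let $y_{jt}\in\{0,\dots,C_j\}$ be the number of VMs in service during frame $t$, with $y_{j0}=0$. It must be chosen *before* any input of frame $t$ is revealed. Write $\mu_j(y)=e_j\min\{y_j,C_j\}$. The least service cost of frame $t$ is

$$g_t(y)=\sum_{\tau\in S_t}\ \min_{x\ge0,\ \sum_jx_{ij}\ge\lambda_{it\tau}\,\forall i}\Big[\sum_{i,j}a_{ijt\tau}x_{ij}+\sum_jd_j\Big(\sum_ix_{ij}-\mu_j(y)\Big)^+\Big].$$

This formula defines $g_t$ for all real $y\ge0$. The objective is

$$P(y)=\sum_tg_t(y_t)+V(y),\qquad V(y)=\sum_{t,j}\big[b_{jt}y_{jt}+c_j(y_{jt}-y_{j,t-1})^+\big].$$

Let $y^*$ be an optimal offline integer schedule, with cost $\mathrm{OPT}$. An algorithm has *ratio* $r$ if its expected cost is at most $r\cdot\mathrm{OPT}$ on every input fixed in advance.

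This is problem $\mathbf{P_L}$ of [1], with the index of $y$ shifted by one. The first frame of $\mathbf{P_L}$ incurs only routing cost, which can be minimized online. Its last decision serves an empty frame. Hence our bounds apply to $\mathbf{P_L}$.

## III. Online Algorithmic Framework

We maintain a fractional vector $\hat y$ and round it before each frame. After the frame, we update $\hat y$ using one linear inequality that holds for all *integer* schedules.

### A. Problem Transformation

**Epochs.** For each cloudlet $j$, divide the frames into *epochs*. An epoch ends with the first frame at which its rents $b_{jt}$ sum to at least $c_j$. The last epoch may be incomplete. Define

$$A(y)=\sum_j\ \sum_{\text{epochs }E\text{ of }j}c_j\max_{t\in E}y_{jt}.$$

Our algorithms shut VMs down only when an epoch ends, and $A$ stands in for $V$.

**Cuts.** Call a function on $\mathbb R_{\ge0}^J$ *regular* if it is nonnegative, nonincreasing, convex and supermodular. A *cut* for $f$ at $\hat y$ is a number $G\ge0$ and a vector $m\ge0$ such that

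$$G\le f(z)+\sum_{j:\ \hat y_j<z_j}m_jz_j\qquad\text{for all }z\in\mathbb Z_{\ge0}^J,\tag{2}$$

$$m_j\le2\rho c_j\quad\text{for all }j,\qquad m\cdot\hat y\le9G.\tag{3}$$

We build cuts from marginal values. Let $\mathbf 1_j$ be the $j$th unit vector and $u_j=\lfloor\hat y_j\rfloor+1$. For $R\ge\lfloor\hat y\rfloor$, put

$$m^f_j(R)=\frac{f(R)-f(R+u_j\mathbf 1_j)}{u_j}.$$

**Tree Costs.** For metric networks we use the theorem of Fakcharoenphol, Rao and Talwar [8] in the following form. One can sample, in polynomial time, partitions $(\pi_h)_{h\in\mathbb Z}$ of $J$, each refining the next. The clusters of $\pi_h$ have diameter at most $2^h$, and

$$\mathbb E\sum_{h:\ \pi_h\text{ separates }i,j}2^h\le O(\log n)\,\delta_{ij}.\tag{4}$$

We take $\pi_h=\{J\}$ once $2^h$ reaches the diameter. There are then at most $3+\log_2\Delta$ distinct partitions.

In slot $\tau$ of frame $t$, call $B\in\pi_h$ *admissible* if $\alpha_{t\tau}2^h\le\min_{j\in B}d_j$. Define

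$$\tilde g_t(y)=\sum_{\tau\in S_t}\sum_h\ \sum_{\text{admissible }B\in\pi_h}\alpha_{t\tau}2^h\Big(\sum_{j\in B}\big(\lambda_{jt\tau}-\mu_j(y)\big)\Big)^+.$$

After equal clusters are merged, each slot contributes at most $2n$ terms. Each term is regular, since it is a nonincreasing convex function of $\sum_{j\in B}\mu_j(y)$. In each slot, the terms containing $j$ have total weight at most $2d_j$.

### B. Decomposition across Timescales

**Fast Timescale.** In each slot we solve the linear program in the definition of $g_t$ for the VMs in service.

**Slow Timescale: Fractional.** Algorithm 1 does not impose the capacities on $\hat y$. The rounding step enforces them.

> **Algorithm 1: Fractional update with parameter $\kappa$**
>
> 1. Start with $\hat y_1=0$.
> 2. Before frame $t$, round $\hat y_t$ to $\bar y_t$ by Algorithm 2 or 3.
> 3. After frame $t$, obtain a cut $(G_t,m_t)$ at $\hat y_t$ from the same algorithm.
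> 4. If the epoch of $j$ has ended, set $\hat y_{j,t+1}=0$. Otherwise set $\hat y_{j,t+1}=\hat y_{jt}+\dfrac{m_{jt}\hat y_{jt}+G_t/n}{\kappa c_j}$.

**Slow Timescale: General Rounding.** Algorithm 2 searches for a cut along a short simulated rounding process. If it finds none, that process has reduced the service cost geometrically in expectation.

> **Algorithm 2: General networks, $\kappa=(1+\beta)L$**
>
> *Rounding.* Draw independent uniform $\xi_j\in[0,1)$ once. Set $\bar y_{jt}=\min\{C_j,\lfloor(L+1)\hat y_{jt}+\xi_j\rfloor\}$.
>
> *Cut for $g_t$.*
> 1. Put $R^0=\lfloor\hat y_t\rfloor$. For $\ell=1,\dots,L$, form $R^\ell$ from $R^{\ell-1}$ by adding $u_j$ to each coordinate $j$ with probability $\hat y_{jt}/u_j$. Use fresh independent coins.
> 2. Return $(g_t(R^\ell),m^{g_t}(R^\ell))$ for the least $\ell\ge0$ with $m^{g_t}(R^\ell)\cdot\hat y_t\le g_t(R^\ell)$. If there is none, return $(0,0)$.

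**Slow Timescale: Metric Rounding.** We arrange the cloudlets in at most $\sigma$ ordered *lists*. We require that, for every cluster $B$ and integer $s$, the set $\{j\in B:e_j\ge2^s\}$ is contiguous in some list. There are two ways to do this, and we take the one with fewer lists.

- For each value $s$ of $\lfloor\log_2e_j\rfloor$, list the cloudlets with $e_j\ge2^s$ in an order that keeps every cluster contiguous.
- For each distinct partition, list its clusters in turn, each sorted by $e_j$.

Let $N=2^K$ be the least power of two with $N\ge n$. A cloudlet is *light* if $\hat y_{jt}<1$ and *heavy* otherwise. A light cloudlet has $\lfloor N\hat y_{jt}\rfloor$ live *tokens*, each of price $2^{\lceil\log_2c_j\rceil}$. Tokens are born as $\hat y_j$ grows. They die when the epoch ends or the cloudlet becomes heavy.

Tokens inherit the lists and orders of their cloudlets. The *price order* sorts all tokens by decreasing price. Ties in either order are broken by order of birth. A *window* is a set of $N$ tokens that are consecutive among the live tokens of one list.

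> **Algorithm 3: Metric networks, $\kappa=(1+\beta)L_\sigma$**
>
> *Rounding.*
> 1. For $k=1,\dots,K$, give each new token a *$k$-mark* independently with probability $q_k=\min\{1,4^{k+1}(1+\ln\sigma)/N\}$.
> 2. Sort each window $W$ in price order. Let $W_1$ be its first $N/2$ tokens, $W_2$ the next $N/4$, and so on up to $W_K$.
> 3. In each window, *select* a $k$-marked token of $W_k$ for the least possible $k$. One exists because $q_K=1$.
> 4. If $j$ is light, set $\bar y_{jt}=1$ if one of its live tokens has ever been selected, and $\bar y_{jt}=0$ otherwise. If $j$ is heavy, set $\bar y_{jt}=\min\{C_j,2\lfloor\hat y_{jt}\rfloor+1\}$.
>
> *Cut for $\tilde g_t$.* Put $R=\lfloor\hat y_t\rfloor$. Return the sum of $(f(R),m^f(R))$ over those terms $f$ of $\tilde g_t$ with $m^f(R)\cdot\hat y_t\le9f(R)$.

Neither the thresholds $\xi_j$ nor the marks influence $\hat y$. Under both roundings, $\bar y_j$ is nondecreasing within each epoch. Per frame, Algorithm 2 evaluates $g_t$ at $O(nL)$ points, and Algorithm 3 inspects $O(\sigma n^2)$ windows.

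## IV. Competitive Analysis

**Theorem 1 (main result).** *The following ratios are achieved by polynomial-time online algorithms with integer decisions.*

*(a) On every instance, given $\beta$ and $L$: $\;O(\Gamma((1+\beta)L))$.*

*(b) On metric networks, given $\beta$: $\;O(\Gamma((1+\beta)L_\sigma))$.*

*(c) With no advance knowledge of $\beta$, $\rho$, $L$ or $T$: $\;O(((1+\beta)L+\rho)\log n)$ on every instance, and $O(((1+\beta)L_\sigma+\rho)\log n)$ on metric networks.*

*(d) On every instance, deterministically, given $\beta$: $\;6((1+\beta)n+\rho)$.*

Part (d) is a fallback for very large $L$. Let $f_t=g_t$ in case (a) and $f_t=\tilde g_t$ in case (b). These two parts follow from the chain

$$\begin{aligned}\mathbb E\,P(\bar y)&\le\mathrm{OPT}+O(1)\,\mathbb E\sum_tG_t&&\text{(5a)}\\&\le\mathrm{OPT}+O(1)\Big(\mathbb E\sum_tf_t(y^*_t)+\Gamma(\kappa)V(y^*)\Big)&&\text{(5b)}\\&\le O(\Gamma(\kappa))\,\mathrm{OPT}.&&\text{(5c)}\end{aligned}$$

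Theorems 4 and 6 give (5a), and Theorem 3 gives (5b). Step (5c) uses Theorem 2(c) and $\Gamma(\kappa)\ge\ln n$. In particular, the distortion of the tree is added to the fractional ratio and does not multiply it. Parts (c) and (d) are proved in Appendix F.

### A. Cost Approximation

**Theorem 2.**

*(a) Every schedule $y\ge0$ has $A(y)\le2V(y)$. If each $y_j$ is nondecreasing within each of its epochs, then $V(y)\le(2+\beta)A(y)$.*

*(b) The function $g_t$ is regular and is $|S_t|d_je_j$-Lipschitz in $y_j$. For every regular $f$ and every $R\ge\lfloor\hat y\rfloor$, the pair $(f(R),m^f(R))$ satisfies (2).*

*(c) On metric networks, $g_t\le2\tilde g_t$. For each fixed $y$, $\mathbb E\,\tilde g_t(y)\le O(\log n)\,g_t(y)$.*

*Proof.* See Appendix A. □

Inequality (2) is preserved by sums and by adding a nonnegative term to $f$. Condition (3) follows from the Lipschitz and weight bounds and from the tests in the algorithms. Hence Algorithms 2 and 3 do return cuts.

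### B. Fractional Competitive Ratio

**Theorem 3.** *Suppose that Algorithm 1 receives cuts for nonnegative, nonincreasing functions $f_t$. Then every integer schedule $y$ satisfies*

$$\sum_tG_t\le\sum_tf_t(y_t)+8\Gamma(\kappa)V(y).$$

*Moreover, $A(\hat y)\le\frac{10}{\kappa}\sum_tG_t$.*

*Proof.* See Appendix B. □

### C. Rounding Loss

**Theorem 4.** *With Algorithm 2, $\mathbb E\,P(\bar y)\le\mathrm{OPT}+61\,\mathbb E\sum_tG_t$.*

*Proof.* See Appendix C. □

The next theorem is the core of the metric case. Its bound does not depend on how many windows appear over time, or on the spread of the prices.

**Theorem 5.** *Fix any tokens whose prices are powers of two, whose lifetimes are intervals, and which are arranged in at most $\sigma$ lists. Let $\Pi$ be their total price. The expected total price of the tokens ever selected by Steps 1–3 of Algorithm 3 is $O((1+\ln\sigma)\Pi/N)$.*

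*Proof.* See Appendix D. □

**Theorem 6.** *With Algorithm 3, $\tilde g_t(\bar y_t)\le G_t$ always holds, and $\mathbb E\,P(\bar y)\le O(1)\,\mathbb E\sum_tG_t$.*

*Proof.* See Appendix E. □

## V. Lower Bounds

**Theorem 7.** *The following bounds hold for all randomized online algorithms, regardless of running time.*

*(a) For all $n\ge2$, $\beta\ge0$ and $\rho>0$, the ratio on metric networks is $\Omega(\Gamma(1+\beta))$. This holds with $c_j=e_j=C_j=1$, $d_j=\rho$, rents at most $\beta$ and one slot per frame, even if $\beta$, $\rho$ and $T$ are known.*

*(b) For large $T$ and $(\log_2T)^2\le n\le2^T$, the ratio on general networks with $\beta=0$ and $\rho=1$ is*

$$\Omega\Big(\frac{\log n\,\log T}{\log\log n+\log\log T}\Big).$$

*Proof.* See Appendix G. □

By (1), Theorems 1(b) and 7(a) match whenever $\sigma=O(1)$. Part (b) is a direct reduction from [7]. The same reduction transfers the $\Omega(\sqrt n)$ set cover bound of [9]. So on general networks, no ratio polylogarithmic in $n$ can hold for all $H$.

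## VI. Related Work

**Provisioning with Switching Costs.** We know of no earlier improvement of [1] in its own model. Albers and Quedenfeld [2] obtain $2n+1+\epsilon$ for integer right-sizing with $n$ server types. Their algorithm sees the current load and computes an offline optimum for each prefix. Our epochs follow the ski-rental shutdown rule that they use.

For fractional decisions, convex function chasing has ratio $O(n)$ [10]. Covering problems have logarithmic ratios through regularization [3] and positive body chasing [4]. Buchbinder, Levin and Yang [5] round the latter for uncapacitated metric facility location, with recourse $O(\log n\log\Delta)$ times that of an offline benchmark. Cygan et al. [11] use tree embeddings for capacitated facility location with departing clients. None of these results covers unequal capacities, rents and late information together with integer decisions.

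**Online Covering and Rounding.** Algorithm 1 belongs to the multiplicative-update family of [12]–[14]. Our analysis compares it with a target of arbitrary size and gives the exact order of the cost of delay.

Inequality (2) is a form of Wolsey's inequality [15]. For a single term of $\tilde g_t$, it is a knapsack-cover inequality [16]. The search in Algorithm 2 adapts the round-or-separate method of Gupta and Levin [6], refined in [17]. The ratio in [6] depends on the range of the covering function, and its solutions only grow.

Replacing fractional mass by tokens and then building a net is standard in geometric covering. Chan et al. [18] construct weighted nets offline, and Bhore, Gupta and Kumar [19] do so online for a growing fractional solution. Theorem 5 allows deletions as well. Its proof uses an exponential-decay count in the spirit of [20]. Rounding with both sizes and costs was studied for a single cache in [21]. The random descent in Theorem 7(a) follows a familiar pattern from online facility location [22].

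## VII. Conclusion

We have removed capacities and workloads from the competitive ratio of two-timescale provisioning, and replaced the fractional and rounding factors of [1] by logarithms. For metric networks with boundedly many VM size classes and known $\beta$, the resulting ratio is optimal up to a constant. We do not know whether the factor $L_\sigma$ is needed for other metric networks. For general networks, the joint dependence on $\beta$, $\rho$ and $H$ remains open. We have not optimized constants or run experiments.

## Appendix

### A. Proof of Theorem 2

**(a)** Fix $j$. In the first epoch, the maximum of $y_j$ is at most the sum of its increases there. Consider a later epoch $E$ with predecessor $E'$. Then $\max_Ey_j$ is at most $\min_{E'}y_j$ plus the increases during $E'\cup E$. The rents of $E'$ sum to at least $c_j$, so $c_j\min_{E'}y_j$ is at most the rent paid in $E'$. Summing over epochs counts each rent payment at most once and each increase at most twice.

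If $y_j$ is nondecreasing in $E$, its switching cost there is at most $c_j\max_Ey_j$. The rents of $E$ sum to at most $(1+\beta)c_j$. This gives the second claim.

**(b)** By linear programming duality, the cost of one slot is

$$F(\mu)=\max_{0\le\varphi\le d}\Big[\sum_i\lambda_i\min_j(a_{ij}+\varphi_j)-\mu\cdot\varphi\Big].$$

Thus $F$ is convex, nonincreasing and $d_j$-Lipschitz in $\mu_j$.

Let $\varphi$ and $\varphi'$ be optimal for $\mu$ and $\mu'$. Use $\varphi\vee\varphi'$ for $\mu\wedge\mu'$, and $\varphi\wedge\varphi'$ for $\mu\vee\mu'$. The minimum of the coordinates is a supermodular function, so the sum of the two first terms does not decrease. By the rearrangement inequality, the sum of the two inner products does not increase. Hence

$$F(\mu\wedge\mu')+F(\mu\vee\mu')\ge F(\mu)+F(\mu').$$

Each $\mu_j(y)$ is concave and nondecreasing in $y_j$, so $g_t$ is regular and has the stated Lipschitz bound.

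For regular $f$, the drop $f(R)-f(R+u\mathbf 1_j)$ is nonincreasing in $R$. This follows from convexity in coordinate $j$ and supermodularity in the others.

Let $D=\{j:\hat y_j<z_j\}$. Since $z$ is integral, $z_j\le R_j$ outside $D$, and $u_j\le z_j$ on $D$. Therefore

$$f(z)\ge f\Big(R+\sum_{j\in D}z_j\mathbf 1_j\Big)\ge f(R)-\sum_{j\in D}\big(f(R)-f(R+z_j\mathbf 1_j)\big)\ge f(R)-\sum_{j\in D}m^f_j(R)z_j .$$

The last step uses convexity and $u_j\le z_j$.

**(c)** Fix a slot. Subclusters of admissible clusters are admissible. Start at a level so low that all clusters are admissible and have diameter zero. Working upward, assign as much remaining workload as possible to spare capacity inside each admissible cluster. The workload then left in $B$ is exactly $(\sum_{j\in B}(\lambda_j-\mu_j))^+$.

Workload assigned at the starting level costs nothing. For any other unit, let $h$ be the last level at which it is left unassigned in an admissible cluster. The function $\tilde g_t$ charges this unit $\sum_{h'\le h}\alpha2^{h'}=\alpha2^{h+1}$. There are two cases.

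- The unit is assigned at level $h+1$, at cost at most $\alpha2^{h+1}$.
- Its cluster at level $h+1$ is not admissible, and so contains some $j$ with $d_j<\alpha2^{h+1}$. Sending the unit to $j$ costs at most $2\alpha2^{h+1}$, including the penalty.

Hence $g_t\le2\tilde g_t$.

Conversely, take an optimal routing $x$ with overloads $v_j$. For every $B$,

$$\Big(\sum_{j\in B}(\lambda_j-\mu_j)\Big)^+\le\sum_{i\in B,\,j\notin B}x_{ij}+\sum_{j\in B}v_j .$$

Sum this with the weights of $\tilde g_t$. The overloads contribute at most $2\sum_jd_jv_j$. By (4), the routed workload contributes $O(\log n)\sum_{i,j}\alpha\delta_{ij}x_{ij}$ in expectation. □

### B. Proof of Theorem 3

Let $z_{jt}$ be the maximum of $y_j$ over the epoch of $j$ that contains $t$. Then $f_t(z_t)\le f_t(y_t)$, and $A(z)=A(y)\le2V(y)$. Inequality (2) implies

$$G_t\le f_t(z_t)+\sum_{j:\ \hat y_{jt}<z_{jt}}\min\{G_t,\ m_{jt}z_{jt}\}.\tag{6}$$

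Indeed, either some minimum equals $G_t$, or (6) is the same as (2).

Fix an epoch of $j$ with value $z\ge1$. The frames with $\hat y_{jt}<z$ form an initial segment $I$ of the epoch. For $t\in I$, put

$$\theta_t=\frac{\min\{G_t,m_{jt}z\}}{\kappa c_jz}\le\theta:=\frac{2\rho}{\kappa}.$$

The update raises $\hat y_j$ by at least $\theta_t\hat y_{jt}+\theta_tz/n$. So it multiplies $\hat y_j+z/n$ by at least $1+\theta_t$.

This quantity starts at $z/n$. At the last frame of $I$, it is still below $(n+1)z/n$. Hence the sum of $\ln(1+\theta_t)$ over the other frames of $I$ is at most $\ln(n+1)\le2\ln n$. By concavity, $\theta_t\le\theta\ln(1+\theta_t)/\ln(1+\theta)$. Adding the last frame gives

$$\sum_{t\in I}\min\{G_t,m_{jt}z\}\le\kappa c_jz\,\theta\Big(1+\frac{2\ln n}{\ln(1+\theta)}\Big)\le4\Gamma(\kappa)\,c_jz .$$

Summing (6) over all frames proves the first claim.

The increases made after frame $t$, weighted by $c_j$, total at most $(m_t\cdot\hat y_t+G_t)/\kappa\le10G_t/\kappa$. Every epoch starts at zero, so the second claim follows. □

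### C. Proof of Theorem 4

Fix a frame and condition on $\hat y=\hat y_t$. Write $g=g_t$ and $m=m^{g_t}$.

Perform the step from $R^\ell$ to $R^{\ell+1}$ one coordinate at a time. If the state just before coordinate $j$ is $R'$, the expected drop in $g$ at that coordinate is $\hat y_jm_j(R')$. Since $R'\le R^{\ell+1}$, we have $m_j(R')\ge m_j(R^{\ell+1})$. Therefore

$$g(R^\ell)\ge\mathbb E\big[g(R^{\ell+1})+m(R^{\ell+1})\cdot\hat y\ \big|\ R^0,\dots,R^\ell\big].$$

Let $Z_\ell=g(R^\ell)$ if the test in Algorithm 2 fails at all of $0,\dots,\ell$, and let $Z_\ell=0$ otherwise. When the test fails at $\ell+1$, the bracket is at least $2g(R^{\ell+1})$. So $\mathbb EZ_{\ell+1}\le\frac12\mathbb EZ_\ell$. By monotonicity, $g(R^L)\le G_t+Z_L$. Also $Z_0\le\min\{g(0),m(R^0)\cdot\hat y\}$.

The coordinates of $R^L$ are independent integers with means at most $(L+1)\hat y_j$. Let $\phi$ be convex and nonincreasing, and let $Y\ge0$ be an integer variable with mean at most $x$. Jensen's inequality for the piecewise linear interpolation of $\phi$ gives $\mathbb E\phi(\lfloor x+\xi_j\rfloor)\le\mathbb E\phi(Y)$. Applying this to each coordinate in turn gives $\mathbb Eg(\bar y_t)\le\mathbb Eg(R^L)$. Hence

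$$\mathbb Eg_t(\bar y_t)\le\mathbb EG_t+\varepsilon_t,\qquad\varepsilon_t=2^{-L}\min\Big\{g_t(0),\ \sum_j|S_t|d_je_j\hat y_{jt}\Big\}.\tag{7}$$

We bound $\varepsilon_t$ according to which term attains the minimum in $H$.

- If $H=(1+\rho)T$, then $\varepsilon_t\le c\cdot\hat y_t/T\le A(\hat y)/T$.
- If $H=\max d/\min a$, then $g_t(0)\le g_t(y^*_t)+\max d\sum_{i,\tau}\lambda_{it\tau}\le(1+H)g_t(y^*_t)$. So $\varepsilon_t\le g_t(y^*_t)$.
- In the third case, $\varepsilon_t\le\sum_jb_{jt}\hat y_{jt}$.

By Theorems 2(a) and 3, in all cases

$$\sum_t\varepsilon_t\le\mathrm{OPT}+(2+\beta)A(\hat y)\le\mathrm{OPT}+20\sum_tG_t .$$

Finally, given $\hat y$, we have $\mathbb EA(\bar y)\le(L+1)A(\hat y)$. Since $(2+\beta)(L+1)\le4\kappa$, the same two theorems give $\mathbb EV(\bar y)\le40\,\mathbb E\sum_tG_t$. Adding the bounds proves the claim. □

### D. Proof of Theorem 5

Write $w(p)$ for the price of token $p$. Selections through 1-marks have expected price at most $q_1\Pi$.

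Fix $1\le k<K$ and put $M=N/2^k$. Suppose that $p$ is selected through a $(k+1)$-mark. Then at some time, some window $W$ has $p\in W_{k+1}$ and has no $k$-mark in $W_k$. We show that every such $W_k$ contains one of a few fixed sets.

**Neighborhoods.** Fix a list $\mathcal L$ containing $p$. In each frame $t$ of the life of $p$, consider the live tokens of $\mathcal L$ with price at least $w(p)$. Let $U_t$ consist of $p$ and the $N$ nearest of these tokens on each side (all of them, if there are fewer).

If $p\in W_{k+1}$, then every token of $W_k$ has price at least $w(p)$ and lies in $U_t$. So

$$W_k=U_t\cap I\cap I',$$

where $I$ is an interval of the list order and $I'$ is an interval of the price order.

Let $X(p,\mathcal L)$ be the sum of $|U_t\,\triangle\,U_{t+1}|$ over consecutive frames of the life of $p$. We claim that

$$\sum_{p\in\mathcal L}w(p)X(p,\mathcal L)\le16N\Pi.\tag{8}$$

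Process births and deaths one at a time. The birth or death of $p'$ changes the neighborhood of $p$ by at most two tokens. It changes the neighborhood only if $w(p)\le w(p')$ and fewer than $N$ live tokens of price at least $w(p)$ lie strictly between them.

So at most $2N$ tokens of each price are affected. Prices are powers of two, so the affected tokens have total price at most $4Nw(p')$. Each $p'$ is born once and dies at most once, which proves (8).

**Test sets.** Split the life of $p$ greedily into periods, within each of which the total change of $U_t$ is less than $M/2$. There are at most $1+2X(p,\mathcal L)/M$ periods.

Let $U^\circ$ be the intersection of the sets $U_t$ over one period. Each token of $U_t\setminus U^\circ$ accounts for at least one change. Hence $W_k\cap U^\circ=U^\circ\cap I\cap I'$ has more than $M/2$ tokens.

In each of the two orders, divide $U^\circ$ into runs of $\lceil M/16\rceil$ consecutive tokens, the last run possibly shorter. Since $|U^\circ|\le2N+1$, each order has $O(2^k)$ runs. Shrinking $I$ and $I'$ to whole runs discards at most $4(\lceil M/16\rceil-1)<M/4$ tokens.

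What remains is a subset of $W_k$ with more than $M/4$ tokens, which we call a *test set*. It is determined by four run boundaries. So each period has $O(16^k)$ test sets, and they do not depend on the marks.

**Summation.** If $q_k=1$, every test set has a $k$-mark. Otherwise a given test set has none with probability at most

$$\exp(-q_kM/4)=\exp\big(-2^k(1+\ln\sigma)\big)\le\exp(-2^k)/\sigma .$$

The $(k+1)$-mark of $p$ is independent of all $k$-marks. By a union bound, $p$ is selected through a $(k+1)$-mark with probability at most

$$q_{k+1}\,O(16^k)\,\frac{\exp(-2^k)}{\sigma}\sum_{\mathcal L\ni p}\Big(1+\frac{2X(p,\mathcal L)}{M}\Big).$$

Multiply by $w(p)$, sum over $p$, and apply (8). The result is $q_{k+1}O(32^k)\exp(-2^k)\Pi$. The total expected price is therefore

$$O\Big(\frac{(1+\ln\sigma)\Pi}{N}\Big)\Big(1+\sum_{k\ge1}128^k\exp(-2^k)\Big),$$

and the series converges. □

### E. Proof of Theorem 6

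**Service cost.** Fix a frame. Consider a term $f$ of $\tilde g_t$ with cluster $B$ and weight $w$, and write $f(R)=wr$. Since $\mu(\bar y)\ge\mu(R)$, we have $f(\bar y)\le f(R)$. It suffices to show that $f(\bar y)=0$ whenever $f$ is omitted from the cut.

Let $\nu_j=\mu_j(R+u_j\mathbf 1_j)-\mu_j(R)$. Omission means that $r>0$ and

$$\sum_{j\in B}\min\{r,\nu_j\}\,\hat y_j/u_j>9r .$$

A heavy cloudlet supplies exactly $\nu_j$ more capacity at $\bar y$ than at $R$. If these amounts sum to at least $r$ over $B$, then $f(\bar y)=0$. Otherwise the heavy cloudlets contribute less than $r$ to the sum above. Light cloudlets have $u_j=1$ and $\nu_j=e_j$, so

$$\sum_{\text{light }j\in B}\min\{r,e_j\}\,\hat y_j>8r.\tag{9}$$

For an integer $s$, let $Q_s$ be the set of light cloudlets in $B$ with $e_j\ge2^s$. Write $\hat y(Q_s)$ and $\bar y(Q_s)$ for the sums over this set.

The live tokens of $Q_s$ are consecutive in some list, and there are at least $N\hat y(Q_s)-n\ge N(\hat y(Q_s)-1)$ of them. So they contain at least $\hat y(Q_s)-2$ disjoint windows, each with a selected token. A light cloudlet has fewer than $N$ tokens and meets at most two of these windows. Hence $\bar y(Q_s)\ge\hat y(Q_s)/2-1$.

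For every $x>0$, we have $x/2\le\sum_{s:\,2^s\le x}2^{s-1}\le x$. Together with (9), this gives

$$\sum_{\text{light }j\in B}e_j\bar y_j\ge\sum_{s:\,2^s\le r}2^{s-1}\bar y(Q_s)\ge\frac14\sum_{\text{light }j\in B}\min\{r,e_j\}\hat y_j-r>r .$$

Thus $f(\bar y)=0$. It follows that $\tilde g_t(\bar y_t)\le G_t$, and so $g_t(\bar y_t)\le2G_t$ by Theorem 2(c).

**VM cost.** Condition on the partitions. This fixes $\hat y$ and all tokens, and $\Pi\le2NA(\hat y)$. A heavy cloudlet has $\bar y_j\le3\hat y_j$. So $A(\bar y)$ is at most $3A(\hat y)$ plus the price of the selected tokens. Theorem 5 gives $\mathbb EA(\bar y)\le O(L_\sigma)A(\hat y)$. Theorems 2(a) and 3 then give

$$\mathbb EV(\bar y)\le O(\kappa)A(\hat y)\le O(1)\sum_tG_t .\qquad\square$$

### F. Proof of Theorem 1(c) and (d)

**(c)** Let $\beta_t,\rho_t,L_t$ be the parameters of the first $t$ frames, with $\beta_0=\rho_0=0$ and $L_0=1$. They are nondecreasing. Let $\kappa_t$ be the least power of two that is at least $(1+\beta_t)L_t+\rho_t$.

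In frame $t$, run Algorithm 2 with $2L_{t-1}$ in place of $L$. If $\kappa_t=\kappa_{t-1}$, update with this value. Otherwise call the frame *closing*, skip the update, and restart with $\hat y=0$ and new epochs.

Consider one run, with value $\kappa$. Its non-closing frames have $\rho_t\le\kappa$. Restricting $y^*$ to these frames and starting from zero does not increase its cost. Theorem 3 and (1) give $\sum G_t\le O(\kappa\log n)\mathrm{OPT}$. They also give $A\le O(\log n)\mathrm{OPT}$, where $A=A(\hat y)$ is taken over the whole run, including its closing frame.

The rounded schedule is still nondecreasing within epochs. So its expected VM cost in non-closing frames is $O(\kappa A)$. The errors in (7) are of two kinds.

- If $L_t=L_{t-1}$, the three cases of Appendix C bound $\varepsilon_t$ by $A/t^2$, $g_t(y^*_t)$ or $\sum_jb_{jt}\hat y_{jt}$.
- If $L_t>L_{t-1}$, then $\varepsilon_t\le4^{-L_{t-1}}\kappa A$. The values $L_{t-1}$ in these frames are distinct.

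The errors therefore sum to at most $\mathrm{OPT}+O(\kappa A)$.

A closing frame $t$ has expected VM cost at most $(1+\beta_t)(2L_{t-1}+1)A=O(\kappa_tA)$. Its service cost is at most

$$g_t(0)\le g_t(y^*_t)+\rho_t\,c\cdot y^*_t\le(1+\rho_t)\mathrm{OPT}.$$

The values of $\kappa$ increase geometrically from run to run. So the total expected cost is $O(\kappa_T\log n)\mathrm{OPT}$, as required.

For metric networks, put $L_t=L_\sigma$ for all $t\ge0$ and use Algorithm 3. There are no error terms. By Theorem 2(c), the bounds on $\sum G_t$ and $A$ hold in expectation. Appendix E gives $\mathbb EA(\bar y)\le O(L_\sigma)\mathbb EA$ for each run. The rest of the argument is unchanged.

**(d)** Use $\bar y_j=\min\{C_j,\lfloor\hat y_j\rfloor\}$ and $G_t=g_t(\bar y_t)$. After frame $t$, add $G_t/((1+\beta)nc_j)$ to each $\hat y_j$, resetting to zero when an epoch ends.

Define $z$ from $y^*$ as in Appendix B. The Lipschitz bound gives (6) with $f_t=g_t$ and $m_{jt}=\rho c_j$. In an epoch with value $z$, the frames of $I$ other than the last contribute at most $(1+\beta)nc_jz$. The last contributes at most $\rho c_jz$. Hence

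$$\sum_tG_t\le2((1+\beta)n+\rho)\,\mathrm{OPT}.$$

Also $V(\bar y)\le(2+\beta)A(\hat y)\le2\sum_tG_t$. So $P(\bar y)\le3\sum_tG_t$. □

### G. Proof of Theorem 7

**(a)** Put $\kappa=1+\beta$, $k=\lceil1+\rho/\kappa\rceil\ge2$ and $h=\lfloor\log_kn\rfloor$.

Suppose first that $h=0$. Then $n<1+\rho/\kappa$, so $\Gamma(\kappa)\le2\rho$. Take one frame and $\delta\equiv0$. An empty input has $\mathrm{OPT}=0$, so an algorithm with finite ratio starts no VM. One unit of workload then costs it $\rho$, while $\mathrm{OPT}\le1$.

Now let $h\ge1$. Then $\Gamma(\kappa)=O(h\max\{\kappa,\rho\})$. For $\rho\le\kappa$, this follows from (1) and $k=2$. For $\rho>\kappa$, it follows from $k\le(1+\rho/\kappa)^2$. Put

$$p=\min\{1,\rho/\kappa\},\qquad T=\lceil h/(2p)\rceil,\qquad\epsilon=\min\{1/2,\ 1/(\rho T)\}.$$

Place $k^h$ cloudlets at the leaves of a complete $k$-ary tree of depth $h$. Two leaves whose lowest common ancestor has depth $i$ are at distance $\epsilon^i$. Every remaining cloudlet is at distance $1/\epsilon$ from all others.

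A marker starts at the root. A frame that begins with the marker at a leaf has no workload and no rent. Every other frame proceeds as follows.

1. With probability $p$, the marker moves to a uniformly random child.
2. The cloudlets that thereby leave its subtree have rent $\beta$ in this frame. All other rents are zero.
3. One unit of workload arrives at the first leaf below the marker. If the marker is now at depth $i$, the congestion factor is $\alpha=\rho\epsilon^{1-i}$.

Routing within the marker's subtree costs at most $\rho\epsilon$, and routing out of it costs at least $\rho$. One VM below the marker's final position gives $\mathrm{OPT}\le1+T\rho\epsilon\le2$.

Fix a deterministic algorithm and a frame that begins with the marker at an internal node. Let $s$ be the number of VMs that it runs below that node. If it has no VM below the marker's new position, it pays at least $\rho$ for service.

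We also charge $\kappa$ for each running VM whose cloudlet leaves the subtree. This accounts for its rent $\beta$ and for the unit cost of its latest start. Each cloudlet leaves at most once, so no cost is counted twice.

If $s=0$, the charge is $\rho$. If $s\ge1$, the expected charge is at least

$$p\big[\kappa s/2+\rho(1-s/k)^+\big]\ge p(\kappa+\rho)/4\ge\rho/4 .$$

The first inequality follows by treating $s\ge k/2$ and $s<k/2$ separately, using $\kappa k\ge\kappa+\rho$.

By Markov's inequality, each frame begins at a leaf with probability at most $p(T-1)/h<1/2$. The expected cost is therefore at least

$$T\rho/8\ge h\max\{\kappa,\rho\}/16 .$$

Averaging over an algorithm's coins extends this bound to randomized algorithms.

**(b)** Levin [7, Theorem 1.1] proves the stated lower bound for randomized unweighted online set cover with $T$ elements and $n$ sets, in the stated range.

Create one cloudlet per set, with $c_j=d_j=e_j=C_j=1$ and zero rents. Each element becomes a frame with one slot and one unit of workload at a fixed cloudlet. Routing to $j$ costs $0$ if set $j$ contains the element, and $1$ otherwise. The provisioning optimum is at most the size of a minimum cover.

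Given a provisioning algorithm, buy a set when its VM is first started. If an element is still uncovered on arrival, buy any set that contains it. In that case, the provisioning algorithm pays at least $1$ for service. This gives an online set cover algorithm of no greater cost, so the lower bound transfers. □

## References

[1] W. You, L. Jiao, S. Bhattacharya, and Y. Zhang, "Dynamic distributed edge resource provisioning via online learning across timescales," in *IEEE SECON*, 2020.

[2] S. Albers and J. Quedenfeld, "Algorithms for right-sizing heterogeneous data centers," in *ACM SPAA*, 2021.

[3] N. Buchbinder, S. Chen, and J. Naor, "Competitive analysis via regularization," in *ACM-SIAM SODA*, 2014.

[4] S. Bhattacharya, N. Buchbinder, R. Levin, and T. Saranurak, "Chasing positive bodies," in *IEEE FOCS*, 2023.

[5] N. Buchbinder, R. Levin, and Y. Yang, "Competitively consistent clustering," in *ICML*, 2025.

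[6] A. Gupta and R. Levin, "The online submodular cover problem," in *ACM-SIAM SODA*, 2020.

[7] R. Levin, "An $\tilde\Omega(\log n\log m)$ information-theoretic lower bound for randomized online set cover," arXiv:2609.20610, 2026.

[8] J. Fakcharoenphol, S. Rao, and K. Talwar, "A tight bound on approximating arbitrary metrics by tree metrics," *Journal of Computer and System Sciences*, vol. 69, no. 3, 2004.

[9] I. Doron-Arad and J. Naor, "A tight $\tilde\Omega(\sqrt m)$ information-theoretic lower bound for randomized online set cover," arXiv:2609.12183, 2026.

[10] M. Sellke, "Chasing convex bodies optimally," in *ACM-SIAM SODA*, 2020.

[11] M. Cygan, A. Czumaj, M. Mucha, and P. Sankowski, "Online facility location with deletions," in *ESA*, 2018.

[12] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning*, vol. 2, 1988.

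[13] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor, "The online set cover problem," *SIAM Journal on Computing*, vol. 39, no. 2, 2009.

[14] A. Gupta and V. Nagarajan, "Approximating sparse covering integer programs online," in *ICALP*, 2012.

[15] L. A. Wolsey, "An analysis of the greedy algorithm for the submodular set covering problem," *Combinatorica*, vol. 2, 1982.

[16] R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips, "Strengthening integrality gaps for capacitated network design and covering problems," in *ACM-SIAM SODA*, 2000.

[17] N. Buchbinder, J. Naor, and D. Wajc, "Chasing submodular objectives, and submodular maximization via cutting planes," arXiv:2511.13605, 2025.

[18] T. M. Chan, E. Grant, J. Könemann, and M. Sharpe, "Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling," in *ACM-SIAM SODA*, 2012.

[19] S. Bhore, A. Gupta, and A. Kumar, "Improved online hitting set algorithms for structured and geometric set systems," arXiv:2603.14293, 2026.

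[20] B. Chazelle and J. Friedman, "A deterministic view of random sampling and its use in geometry," *Combinatorica*, vol. 10, 1990.

[21] A. Adamaszek, A. Czumaj, M. Englert, and H. Räcke, "An $O(\log k)$-competitive algorithm for generalized caching," in *ACM-SIAM SODA*, 2012.

[22] D. Fotakis, "On the competitive ratio for online facility location," *Algorithmica*, vol. 50, 2008.
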